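\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\AVaR}{AVaR}
\DeclareMathOperator{\HM}{HM}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Depth and width of composite functionals\\ approximating coherent measures of risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}

Finitely nested expectations with vector-valued inner layers are a standard model in the statistical estimation of risk. The mean-semideviation has this form, whereas the Average Value at Risk and the higher-order measures enter the theory through an additional minimization. We ask whether more layers, or wider ones, can replace that minimization. They cannot do so exactly, and we quantify how well they do so approximately. For losses in a bounded interval, the least uniform error with which $k$ inner layers of dimension $w$ reproduce the Average Value at Risk is of exact order $w^{-3k/2}$. For the higher-order measure of order $p$, the exponent grows like $k(p+\frac12)$, and we locate it within $\frac12$ for every $k$. The mean is the only spectral measure of composite form. Two layers achieve the rate $w^{-2}$ for every law-invariant coherent measure that is finite on $\Lc_1$, and for smooth nonconstant spectra no fixed depth does better.

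\textbf{Keywords}
coherent measure of risk, composite functional, optimal approximation, adaptive information

\section{Introduction}

Risk-averse models in optimization and learning involve functionals that are nonlinear in the underlying distribution. A large part of their statistical theory is formulated for nested expectations:
\begin{equation}\label{comp}
\eta_{k+1}=\Eb[f_{k+1}(X)],\qquad \eta_j=\Eb[f_j(\eta_{j+1},X)],\quad j=k,\dots,1,\qquad \varrho[X]=\eta_1\in\Rb .
\end{equation}
We call $k$ the \emph{depth} of this composite functional. Its \emph{width} is the largest dimension of the inner vectors $\eta_2,\dots,\eta_{k+1}$.

Dentcheva, Penev and Ruszczy\'nski \cite{DPR} proved central limit theorems for \eqref{comp}, and smoothed estimators were studied in \cite{DLP}. Chen, Dentcheva, Lin and Stock \cite{CDLS} extended the theory to vector-valued functionals. They place several compositions side by side and pad them with identity layers, so that width and depth are freely available. Their examples fall into two groups. The mean-semideviation of order $p$ has the form \eqref{comp} with depth two and width one. The Average Value at Risk \cite{RU} and the higher-order measures \cite{Kro},
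\[
\AVaR_\alpha[X]=\min_{u\in\Rb}\Big\{u+\frac1\alpha\Eb(X-u)_+\Big\},\qquad
\HM_{p,c}[X]=\min_{u\in\Rb}\big\{u+c\|(X-u)_+\|_p\big\},
\]
appear only as optimal values, and they need a separate limit theorem.

Our question is whether this division is intrinsic. \emph{Can the minimization be replaced by additional or wider layers, and what is one layer worth?} Let $e_{k,w}(\rho)$ be the least error, uniform over all distributions on $[0,1]$, with which a functional of depth $k$ and width $w$ approximates $\rho$. Our main result is that
\begin{equation}\label{main}
\Big(\frac{c_\alpha}{w}\Big)^{3k/2}\le e_{k,w}(\AVaR_\alpha)\le\frac1\alpha\Big(\frac Cw\Big)^{3k/2}\qquad\text{for all }k,w\ge1,\ \ 0<\alpha<1,
\end{equation}
where $c_\alpha>0$ and $C$ is absolute. For $\HM_{p,c}$, the gain per layer is $w^{p+1/2}$ instead of $w^{3/2}$. Smooth spectral measures behave differently: their error is of order $w^{-2}$ at every fixed depth $k\ge2$. For spectral measures with a H\"older continuous distortion function, the best exponent over all depths is that of polygonal approximation of the distortion.

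Several earlier results concern a single layer. Exact representation as a function of finitely many fixed expectations is the elicitation complexity with respect to linear properties of Frongillo and Kash \cite{FK}; see also \cite{FZ}. The case $k=1$ of \eqref{main} is essentially the classical order $w^{-3/2}$ of the widths of $W_1^2$ in the uniform norm, due to Gluskin and Kashin \cite{Glu,Kas}, and we do not claim it as new. Megow, Stein and Verschae \cite{MSV} recently studied nonadaptive linear measurements of a distribution in a search problem.

For several layers, the natural benchmarks are parallel search \cite{KM} and multi-pass selection \cite{MP}. These shrink the search range by a factor of about $w$ in each round, which here guarantees an error of order $w^{-k}$. Their lower bounds do not cover exact expectations of arbitrary functions. Such information is covered by the theory of adaption on convex sets \cite{Nov,KNU}, but that theory treats linear operators and counts measurements rather than rounds. Approximation by compositions of conditional risk mappings \cite{IPS} is a different problem. We know of no earlier determination of the rates above for depth $k\ge2$. The main difficulty in the lower bound is to hide a full copy of the problem from one layer while all measures remain nonnegative.

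Section \ref{s:frame} fixes the setting and collects three tools. Section \ref{s:avar} proves \eqref{main}. Section \ref{s:other} treats spectral, general law-invariant, and higher-order measures. Section \ref{s:app} draws consequences for estimation, and Section \ref{s:concl} concludes.

\section{Framework and Preliminaries}\label{s:frame}

Let $\Pc$ be the set of probability measures on $[0,1]$ with the weak topology. Other bounded intervals reduce to this one by an affine change of variables. We regard law-invariant functionals as functions on $\Pc$ and write
\[
S_P(x)=P(X>x),\qquad \pi_P(u)=\Eb_P(X-u)_+ .
\]
As in \cite{CDLS}, the functions $f_j$ are continuous in $\eta$. In $x$ they are Borel and integrable under every $P\in\Pc$, hence bounded. We define
\[
e_{k,w}(\rho)=\inf_{\varrho}\ \sup_{P\in\Pc}|\rho(P)-\varrho(P)|,
\]
where $\varrho$ has depth $k$ and width at most $w$. This quantity is nonincreasing in $k$ and $w$. Our upper bounds use jointly continuous $f_j$, and our lower bounds use no continuity. A layer can pass on data it has received, at the cost of the corresponding coordinates. The letter $C$ denotes constants that may change from line to line.

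A probability measure $\nu$ on $(0,1]$ defines the \emph{spectral measure of risk}
\[
\rho_\nu(P)=\int\AVaR_\beta(P)\,\nu(d\beta)=\int_0^1 g(S_P(x))\,dx,\qquad g(t)=\int\min(t/\beta,1)\,\nu(d\beta).
\]
The distortion function $g$ is concave, continuous and nondecreasing. The mean corresponds to $\nu=\delta_1$.

All our lower bounds rest on one observation. If $\eta_2,\dots,\eta_{k+1}$ are constant on a segment $[P_0,P_1]\subset\Pc$, then $\varrho$ is affine on it. Consequently,
\begin{equation}\label{defect}
\sup_\Pc|\rho-\varrho|\ge\tfrac12D,\qquad D=\rho\Big(\frac{P_0+P_1}2\Big)-\frac{\rho(P_0)+\rho(P_1)}2 .
\end{equation}
We call $D$ the \emph{defect} of $\rho$ on the segment.

The first tool provides continuous layers.

\begin{lemma}\label{l:select}
Let $\Kc$ be a compact metric space and $A:\Kc\to\Rb^m$ be continuous. Let $s,t:\Kc\to\Rb$ be bounded, with $s$ continuous and $t$ lower semicontinuous. If $s(\chi)\le t(\psi)$ whenever $A\chi=A\psi$, then a continuous $b:\Rb^m\to\Rb$ exists with $s\le b\circ A\le t$.
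\end{lemma}
\begin{proof}
On the compact set $A(\Kc)$, the maximum of $s$ over a fibre is upper semicontinuous, and the minimum of $t$ is lower semicontinuous. The former does not exceed the latter. Hahn's insertion theorem gives a continuous function between them, and Tietze's theorem extends it to $\Rb^m$.
\end{proof}

The second tool is a form of Kashin's estimate. We derive it by Maiorov's discretization \cite{Mai} from the following theorem \cite{Kas,GG}: for $1\le m\le N$, there is an $m\times N$ matrix whose kernel satisfies
\begin{equation}\label{GG}
\|z\|_2^2\le Cm^{-1}\log(eN/m)\,\|z\|_1^2 .
\end{equation}

\begin{lemma}\label{l:kashin}
For every $n\ge1$, there is a linear map $A_n$ on $C[0,1]$, given by at most $Cn$ finite combinations of point values, with the following property. If $h$ is absolutely continuous, $h'$ has finite total variation, and $A_nh=0$, then $h$ vanishes at the points $i/n$ and $\|h'\|_2\le Cn^{-1}\TV(h')$.
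\end{lemma}
\begin{proof}
Let $q=\lceil\log_2n\rceil+1$. Include in $A_n$ the values at all points $i/n$ and $i2^{-q}$. Then the mean of $h'$ and its Haar coefficients of levels $j<q$ vanish. The $2^j$ orthonormal Haar coefficients of level $j$ are combinations of values of $h$, and their $\ell_1$ norm is at most $2^{-j/2}\TV(h')$. For $j=q+i$ with $0\le i<2q$, apply to them the matrix in \eqref{GG} with $\lceil2^{q-i/2}\rceil$ rows. This uses at most $Cn$ rows in total, and Parseval's identity gives
\[
\|h'\|_2^2\le C\Big(4^{-q}\sum_{i\ge0}(i+1)2^{-i/2}+\sum_{j\ge3q}2^{-j}\Big)\TV(h')^2 .\qedhere
\]
\end{proof}

The third tool cancels the effect of a perturbation on a given layer. Its main feature is that a single function $V$ dominates all the corrections.

\begin{lemma}\label{l:comp}
Let $f$ be a square-integrable vector function on an interval, $\omega\ge0$ a bounded weight, and $I$ a subinterval. Suppose $M=\int ff^\top\omega$ is invertible and $\int_If^\top M^{-1}f\le1$. For $h\in\Lc_2(I)$, extended by zero, put $Th=f^\top M^{-1}\int fh$. Then a function $V\ge0$, independent of $h$, exists such that
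\[
\int f\,(h-\omega Th)=0,\qquad |Th|\le\|h\|_2V,\qquad\int V^2\omega\le1 .
\]
\end{lemma}
\begin{proof}
The identity follows from the definition of $M$. Put $V(z)^2=\int_I(f(z)^\top M^{-1}f(x))^2dx$. The Cauchy--Schwarz inequality bounds $Th$, and $\int V^2\omega=\int_If^\top M^{-1}f$.
\end{proof}

When $f$ has no coordinates, we read the lemma with $T=0$ and $V=0$.

\section{Approximation of the Average Value at Risk}\label{s:avar}

\subsection{The upper bound}

Each layer will replace an interval $J$, on which a convex function $\phi$ is being minimized, by a smaller one. We measure progress by $|J|\int_J(\phi')^2$. This quantity bounds the squared oscillation of $\phi$ on $J$, and it can be iterated without logarithmic losses.

Let $\Kc$ be the set of convex, absolutely continuous functions $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\|\psi'\|_2\le1$. It is compact in $C[0,1]$.

\begin{lemma}\label{l:step}
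Let $n\ge2$ and $0<\tau\le n^{-3/2}$. There are a linear map $A$, given by at most $Cn$ finite combinations of point values, and continuous functions $a,b$ with values in $[0,1]$, such that for every $\psi\in\Kc$ the interval $J=[a(A\psi),b(A\psi)]$ satisfies
\[
\min_J\psi\le\min_{[0,1]}\psi+\tau,\qquad |J|\int_J(\psi')^2\le C_1n^{-3}.
\]
The constants are absolute.
\end{lemma}
\begin{proof}
\emph{The measurements.} Let $r$ be the least integer with $2^{-r}\le n^{-3}$. Divide $[0,1]$ into the blocks $[\ell,2\ell]$ with $\ell=2^{-2},\dots,2^{-r}$, their mirror images, and two end cells of length $2^{-r}$. Divide a block of length $\ell$ into $n_\ell=\lceil n\ell^{1/3}\rceil$ equal cells, and apply the rescaled map $A_{n_\ell}$ of Lemma \ref{l:kashin} on it. These maps form $A$; note that $\sum n_\ell\le Cn$. The cell containing $s$ and its neighbors have lengths comparable to
\[
\lambda(s)=n^{-1}\big(\min(s,1-s)+n^{-3}\big)^{2/3}.
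\]

By monotonicity, $|\psi'(s)|\le\min(s,1-s)^{-1/2}$ for $\psi\in\Kc$. Suppose $A\psi=A\chi$ with $\psi,\chi\in\Kc$, and put $h=\psi-\chi$. On a block of length $\ell$, the variation of $h'$ is at most $4\ell^{-1/2}$, so the integral of $(h')^2$ over the block is at most $Cn_\ell^{-2}$. Therefore $h$ vanishes at all division points, and
\begin{equation}\label{cell}
|E|\int_E(h')^2\le Cn^{-3}\qquad\text{for every cell }E .
\end{equation}
For the end cells, this follows from $\|h'\|_2\le2$.

\emph{Location of the minimizer.} Put $\tilde\psi(s)=\psi(s)+\tau s^2$. Its unique minimizer $t(\psi)$ depends continuously on $\psi$. With $\lambda_\psi=\lambda(t(\psi))$, define
\[
\Phi_\psi(J)=\int_J\big(\lambda_\psi^{-1}+n^3\lambda_\psi\,\tilde\psi'(s)^2\big)\,ds .
\]
Let $J_*$ be the interval between $t(\psi)$ and $t(\chi)$. In its interior, $\tilde\psi'$ and $\tilde\chi'$ have fixed, strictly opposite signs. Hence $|\tilde\psi'|\le|h'|$ there, and $h$ is strictly monotone on $J_*$. Thus $J_*$ contains at most one division point and lies in two adjacent cells. By \eqref{cell}, $\Phi_\psi(J_*)\le C_0$ with an absolute constant $C_0$.

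\emph{Continuous endpoints.} Let $t^+(\psi)$ be the largest $y\in[t(\psi),1]$ with $\Phi_\psi([t(\psi),y])\le C_0$. We have shown that $t(\chi)\le t^+(\psi)$ whenever $A\chi=A\psi$.

The function $t^+$ is lower semicontinuous. If $t^+(\psi)=t(\psi)$, this follows from $t^+\ge t$. Otherwise, take $t(\psi)<y<t^+(\psi)$, so that $\Phi_\psi([t(\psi),y])<C_0$. If $\psi_i\to\psi$ in $\Kc$, then the derivatives converge almost everywhere, and $0\le\tilde\psi_i'\le(1-y)^{-1/2}+2$ on $(t(\psi_i),y]$. By dominated convergence, $t^+(\psi_i)\ge y$ for large $i$.

Lemma \ref{l:select} now gives a continuous $b$ with $t\le b\circ A\le t^+$. The left endpoint $a$ is obtained symmetrically, and both functions can be truncated to $[0,1]$. The interval $J$ contains $t(\psi)$, which proves the first assertion. Also $\Phi_\psi(J)\le2C_0$, so that $|J|\int_J(\tilde\psi')^2\le4C_0^2n^{-3}$. Since $|\tilde\psi'-\psi'|\le2\tau$, the second assertion follows.
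\end{proof}

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that $e_{k,w}(\alpha\AVaR_\alpha)\le(C/w)^{3k/2}$ for all $\alpha\in(0,1]$ and $k,w\ge1$.
\end{theorem}
\begin{proof}
We have $\alpha\AVaR_\alpha(P)=\min_{[0,1]}\phi$, where $\phi(u)=\alpha u+\pi_P(u)$ is convex and $|\phi'|\le1$. Put $\theta=C_1^{1/2}n^{-3/2}$ and $J_0=[0,1]$. Suppose $J_j=[a_j,b_j]$ satisfies
\begin{equation}\label{inv}
|J_j|\int_{J_j}(\phi')^2\le\theta^{2j}.
\end{equation}
Then $\psi_j(s)=\theta^{-j}\big(\phi(a_j+s(b_j-a_j))-\phi(a_j)\big)$ belongs to $\Kc$. The vector $(a_j,b_j,A\psi_j)$ is the expectation of a continuous function of $(a_j,b_j,X)$. We take it as the output of the next layer.

Let $J_{j+1}$ be the image in $J_j$ of the interval given by Lemma \ref{l:step}. Its endpoints are continuous functions of that output. It satisfies \eqref{inv} with $j+1$, and $\min_{J_{j+1}}\phi\le\min_{J_j}\phi+\tau\theta^j$.

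After $k$ inner layers, the outermost expectation returns $\phi(a_k)$. By \eqref{inv}, the oscillation of $\phi$ on $J_k$ is at most $\theta^k$. The error is therefore at most $\theta^k+\tau\sum_{j<k}\theta^j$, and the width is at most $Cn+2$. Let $\tau\downarrow0$ and take $n$ proportional to $w$. For $w$ below an absolute constant, the trivial bound $1$ suffices.
\end{proof}

\subsection{The lower bound}

We remove one layer at a time, as in round elimination in communication complexity \cite{MNSW}. The class of distributions must reproduce itself under this operation. A suitable class is
\[
\Dc=\Big\{h\in\Lc_2[0,1]:\ h\ge0,\ \int h=1,\ \|h\|_2\le4\Big\}.
\]
Fix $\alpha\in(0,1)$ and put
\[
\mu=\min(\alpha,1-\alpha),\qquad N=6w,\qquad m=\frac{\mu}{8\sqrt N}.
\]

\begin{lemma}\label{l:hide}
For every $f\in\Lc_2([0,1];\Rb^w)$, there are an interval $I=[a,a+1/N]$ and a continuous affine operator $\Gamma$ on $\Lc_2$ with $\Gamma\Dc\subset\Dc$, such that $\int f\,\Gamma h$ is constant on $\Dc$ and
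\begin{equation}\label{copy}
S_{\Gamma h}(a+s/N)-\alpha=m\big(S_h(s)-\alpha\big),\qquad s\in[0,1],\ h\in\Dc .
\end{equation}
\end{lemma}
\begin{proof}
Divide $[0,1]$ into $N$ equal cells, and let $\bar f$ be the cellwise average of $f$. Let the coordinates of $\tilde f$ be an orthonormal basis of the span of the coordinates of $f-\bar f$. Then $\int\|\tilde f\|^2\le w$. The middle third of $[0,1]$ contains $2w$ cells, so one of them, $I$, satisfies $\int_I\|\tilde f\|^2\le\frac12$.

For $\omega=\one_{I^c}$, the matrix $M=\int\tilde f\tilde f^\top\omega$ is at least half the identity. Hence Lemma \ref{l:comp} applies to $\tilde f$. Put $\hat h(x)=mNh(N(x-a))\one_I(x)$. For $h\in\Dc$, this function has mass $m$ and $\|\hat h\|_2\le\mu/2$. Define
\[
\Gamma h=\hat h+\omega\Big(\frac\mu2V-T\hat h\Big)+q .
\]
Here $q$ vanishes on $I$ and is constant on each side of $I$. Its two values are chosen so that $\Gamma h$ has mass $(1-m)\alpha$ to the right of $I$ and mass $(1-m)(1-\alpha)$ to the left. They do not depend on $h$, because $T\hat h$ has integral zero over every cell.

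The middle term is nonnegative. Its mass is at most $\mu/2\le(1-m)\mu$, so $q\ge0$. Both sides of $I$ have length at least $\frac13$, so $\|q\|_2\le\sqrt3$. Therefore $\|\Gamma h\|_2\le\mu/2+\mu+\sqrt3<4$, and $\Gamma h\in\Dc$. The choice of masses gives \eqref{copy}.

Finally, $\hat h-\omega T\hat h$ is orthogonal to $f-\bar f$, and its integrals over the cells do not depend on $h\in\Dc$. Thus $\int f\,\Gamma h$ is constant.
\end{proof}

\begin{theorem}\label{t:lower}
For every spectral measure $\rho_\nu$, every $\alpha\in(0,1)$, and all $k,w\ge1$,
\[
e_{k,w}(\rho_\nu)\ge\frac\mu{32}\Big(\frac mN\Big)^k\,\nu\big([\alpha-r,\alpha+r]\big),\qquad r=\frac{\mu m^k}2 .
\]
In particular, the lower bound in \eqref{main} holds.
\end{theorem}
\begin{proof}
Fix $\varrho$ of depth $k$ and width at most $w$. Lemma \ref{l:hide} for $f_{k+1}$ gives $\Gamma_1$ such that $\eta_{k+1}$ is constant on $\Gamma_1\Dc$. The next layer is then
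\[
h\mapsto\int f_k(\eta_{k+1},x)\,\Gamma_1h(x)\,dx .
\]
This is a continuous affine map on $\Lc_2$. It equals a constant plus $\int f^*h$ for some $f^*\in\Lc_2([0,1];\Rb^w)$. Apply the lemma to $f^*$ and continue. We obtain $\Gamma=\Gamma_1\circ\dots\circ\Gamma_k$ such that all inner layers are constant on $\Gamma\Dc$. By \eqref{copy}, on some interval of length $N^{-k}$, the function $S_{\Gamma h}$ is a horizontally rescaled copy of $\alpha+m^k(S_h-\alpha)$.

Take $h_0=2\cdot\one_{[0,1/2]}$ and $h_1=2\cdot\one_{[1/2,1]}$. For $\beta'\in[0,1]$, the defect of $h\mapsto\int_0^1\min(S_h,\beta')$ on $[h_0,h_1]$ is
\[
\beta'\Big(1-\frac{\beta'}2\Big)-\frac{\beta'}2\Big(\frac12-\frac{\beta'}4\Big)-\frac{\beta'}2\Big(1-\frac{\beta'}4\Big)=\frac{\beta'(1-\beta')}4 .
\]
The defect of $\rho_\nu$ on $[\Gamma h_0,\Gamma h_1]$ is the integral over $(x,\beta)$ of the defects of $\min(S(x)/\beta,1)$. These are nonnegative by concavity. We keep only the points $x$ of the interval above and the levels with $|\beta-\alpha|\le r$.

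Such a level has the form $\beta=\alpha+m^k(\beta'-\alpha)$ with $\beta'\in[\mu/2,1-\mu/2]$. Since $1/\beta\ge1$ and $\beta'(1-\beta')\ge\mu/4$, it contributes at least $N^{-k}m^k\mu/16$. Now use \eqref{defect}. For $\nu=\delta_\alpha$, the bound equals $(\mu/32)(\mu/8)^k(6w)^{-3k/2}$.
\end{proof}

The proof uses only densities in $\Dc$. The obstruction is therefore not caused by atoms.

\begin{corollary}\label{c:mean}
If $\nu\ne\delta_1$, then $e_{k,w}(\rho_\nu)\ge(c_\nu/w)^{2k}$ for some $c_\nu>0$ and all $k,w$. Hence the mean is the only spectral measure of the form \eqref{comp}.
\end{corollary}
\begin{proof}
Start from a compact subinterval of $(0,1)$ of positive $\nu$-measure, and repeatedly pass to the heavier half. The limit point $\alpha$ satisfies $\nu([\alpha-r,\alpha+r])\ge c_0r$ for some $c_0>0$ and all $r\in(0,1]$. Apply Theorem \ref{t:lower}.
\end{proof}

\section{Approximation of other coherent measures of risk}\label{s:other}

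\subsection{Law-invariant and spectral measures}

We begin with a bound that holds for the whole class. The second layer in its proof uses the familiar fact that adapted knots approximate a convex function with quadratic error; compare \cite{Rote}.

\begin{theorem}\label{t:general}
Let $\rho$ be a law-invariant coherent measure of risk that is finite on $\Lc_1$ of an atomless probability space. Then $e_{1,w}(\rho)\le C_\rho w^{-3/2}$ and $e_{2,w}(\rho)\le C_\rho w^{-2}$.
\end{theorem}
\begin{proof}
Such a measure is Lipschitz continuous on $\Lc_1$, say with constant $L$, and it is a supremum of spectral measures $\rho_\nu$; see \cite{Kus} and \cite[Section 6.3]{SDR}. Evaluation at indicators shows that each of them has $g(t)\le Lt$, and hence $\int\beta^{-1}\nu(d\beta)\le L$. The formula for $\AVaR$ gives
\[
|\rho(P)-\rho(Q)|\le L\|\pi_P-\pi_Q\|_{C[0,1]} .
\]
It suffices to build continuous inner layers whose output determines $\pi_P$ within $\varepsilon$. Lemma \ref{l:select}, with $s=\rho-L\varepsilon$ and $t=\rho+L\varepsilon$, then supplies the function $f_1$.

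For one layer, use $A_n\pi_P$. If $A_n\pi_P=A_n\pi_Q$, then $h=\pi_P-\pi_Q$ vanishes at the points $i/n$ and $\|h'\|_2\le C/n$. Thus $\|h\|_\infty\le Cn^{-3/2}$.

For two layers, first compute the expectations $y_0,\dots,y_n$ of the hat functions on the grid $\{i/n\}$. Put $\omega=1+n(|y_{i-1}|+|y_i|)$ on the $i$-th cell, so that $\int\omega\le3$. As knots, take the grid points and the points dividing $[0,1]$ into $3n$ parts of equal $\omega$-mass. They depend continuously on $y$. The second layer returns $y$ and the values of $\pi_P$ at the knots. An interval $E$ between consecutive knots satisfies $|E|\le1/(n\omega)$ and $P(E)\le\omega/n$. Hence $\pi_P$ lies below its piecewise linear interpolant by at most $\max_E|E|P(E)\le n^{-2}$.
\end{proof}

We next determine how much further depth can help a spectral measure. The \emph{gap} of $g$ on an interval is the largest difference between $g$ and its chord. Let $\Delta_n(g)$ be the minimum, over partitions of $[0,1]$ into at most $n$ intervals, of the largest gap. Polygonal distortions correspond to step spectra, which are used in computation, for example in \cite{Pic}. Define the exponents
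\[
\gamma_k(\rho)=\liminf_{w\to\infty}\frac{-\log e_{k,w}(\rho)}{\log w},\qquad
\gamma(g)=\liminf_{n\to\infty}\frac{-\log\Delta_n(g)}{\log n},
\]
with $\log0=-\infty$.

\begin{theorem}\label{t:polygon}
Every spectral measure satisfies $e_{k,w}(\rho_\nu)\ge\Delta_{2kw}(g)/8$. If $g(t)\le Ct^\sigma$ for some $\sigma\in(0,1)$, then $\gamma_k(\rho_\nu)\uparrow\gamma(g)$ as $k\to\infty$.
\end{theorem}
\begin{proof}
Let $n=2kw$ and $0<\delta<\Delta_n(g)$. The gap is continuous and increases with the interval. Cutting off successive intervals of gap $\delta$ therefore produces a partition into $n$ intervals, each of gap at least $\delta$. Number them from right to left, and let $t_i$ and $d_i$ be their midpoints and half-lengths.

For $z\in[-1,1]^n$, let $P_z$ have survival function $t_i+z_id_i$ on $[(i-1)/n,i/n)$. This function is nonincreasing, the map $z\mapsto P_z$ is affine, and
\[
\rho_\nu(P_z)=\frac1n\sum_{i=1}^ng(t_i+z_id_i).
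\]
Fix $\varrho$. The requirement that all inner layers take the same values at $P_z$ as at $z=0$ amounts to at most $kw$ homogeneous linear equations. An extreme point $z$ of the resulting section of the cube has at least $n/2$ coordinates equal to $\pm1$. By concavity, $g$ exceeds its chord by at least $\delta/2$ at each $t_i$. The defect on $[P_{-z},P_z]$ is thus at least $\delta/4$. Now \eqref{defect} proves the first claim, and $\gamma_k\le\gamma(g)$ follows.

For the converse, let $g_n$ be an optimal polygonal interpolant and let $L\ge1$. Write
\[
\min(g_n(t),Lt)=\sum_{i=1}^{n+1}\lambda_i\min(t,\beta_i),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le L,\quad\beta_i\in(0,1].
\]
This function differs from $g$ by at most $\Delta_n(g)+CL^{-\sigma/(1-\sigma)}$. Place $n+1$ functionals from Theorem \ref{t:upper} side by side. For $w\ge n+1$, we obtain
\[
e_{k,w}(\rho_\nu)\le\Delta_n(g)+CL^{-\sigma/(1-\sigma)}+L(Cn/w)^{3k/2}.
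\]
Given $0<\gamma<\gamma(g)$ and $\epsilon\in(0,1)$, take $n=\lfloor w^{1-\epsilon}\rfloor$ and $L=w^{\gamma(1-\sigma)/\sigma}$. For sufficiently large $k$, the right-hand side is $O(w^{-\gamma(1-\epsilon)})$.
\end{proof}

\begin{corollary}\label{c:smooth}
If $\nu$ has a nonzero absolutely continuous part, then $e_{k,w}(\rho_\nu)\ge c_\nu(kw)^{-2}$ with $c_\nu>0$. If also $g'(0)<\infty$, then $e_{k,w}(\rho_\nu)$ is of exact order $w^{-2}$ for every fixed $k\ge2$.
\end{corollary}
\begin{proof}
On $(0,1)$, we have $-g''=\beta^{-1}\nu(d\beta)$. This measure dominates $c_0$ times the Lebesgue measure on a set $E$ with $|E|>0$, for some $c_0>0$. In a partition into $n$ intervals, some interval $J$ has $|J\cap E|\ge|E|/n$. At its midpoint, $g$ exceeds the chord by
\[
\frac12\int_J\operatorname{dist}(t,\partial J)\,(-g'')(dt)\ge\frac{c_0}8|J\cap E|^2 .
\]
Apply Theorems \ref{t:polygon} and \ref{t:general}.
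\end{proof}

The lower bound covers the Wang and proportional hazard transforms. The exact order applies to the Gini distortion $g(t)=2t-t^2$ and to exponential spectra. Together with \eqref{main}, it shows that both rates in Theorem \ref{t:general} are optimal for the class.

\subsection{Higher-order measures}

Fix $p>1$, $c>1$ and $k\ge1$. In this subsection, constants may depend on these three parameters. We write
\[
\sigma(u)=\|(X-u)_+\|_p,\qquad\phi(u)=u+c\,\sigma(u),\qquad\HM_{p,c}=\min\phi .
\]
The function $\phi$ is convex and $c$-Lipschitz. It has a minimizer $u^*\in[-R,1]$, where $R=1/(c-1)$.

\begin{theorem}\label{t:hm}
Put $s_k=(k-1)(p+\frac12)$. For all $w\ge2$,
\[
C^{-1}(w\log w)^{-s_k-3/2}\le e_{k,w}(\HM_{p,c})\le C\big(\log(ew)\big)^{C}\,w^{-s_k-1-1/(2p)} .
\]
In particular, $\HM_{p,c}$ is not of the form \eqref{comp}, and $\gamma_k(\HM_{p,c})/k\to p+\frac12$.
\end{theorem}

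It suffices to prove both bounds for large $w$.

\begin{proof}[Proof of the upper bound]
Let $n$ be large, $\tau=n^{-\lceil k(p+1)\rceil}$, and $U=[-R-1,1]$.

\emph{Step 1: sparse trigonometric approximation.} We use Maurey's sampling argument \cite{Pis}; compare \cite{Mak}. Suppose a real function of fixed period has Fourier coefficients with $\sum|v_j|\le B$. Its partial sum of order $H$ is the expectation of a random sinusoid of amplitude at most $B$. Average $n$ independent copies, and apply Hoeffding's inequality on a grid of mesh $1/(nH)$. The approximation error is $CBH$-Lipschitz. We obtain a polynomial with $O(n)$ terms and uniform error at most
\[
\sum_{|j|>H}|v_j|+CB\sqrt{\log(nH)/n}.
\]

We apply this to two functions on $[-R-4,R+4]$, after a smooth cutoff and periodization. The coefficients of $t_+^p$ are $O(|j|^{-p-1})$. Keep those with $|j|\le n$, and sample the rest with $B=Cn^{-p}$ and $H=n^2$. This gives a polynomial $q_n$ with $O(n)$ terms and
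\[
|t_+^p-q_n(t)|\le\xi_n:=Cn^{-p-1/2}\sqrt{\log n},\qquad|t|\le R+4 .
\]
The coefficients of the ramp $\min(1,t_+/\tau)$ are $O(\min(|j|^{-1},\tau^{-1}j^{-2}))$. With $B=C\log n$ and $H=\tau^{-2}$, the error for the ramp tends to zero.

For a polynomial $q$ with $O(n)$ terms, the addition formulas express the whole function $u\mapsto\Eb q(X-u)$ through $O(n)$ fixed expectations.

\emph{Step 2: shrinking an interval.} Suppose a continuous function $\hat\phi$ is within a known $\delta>0$ of $\phi$ on an interval $J$. The convex envelope of $\hat\phi$ is also within $\delta$ of $\phi$. Let $J'$ be the set where the envelope is within $2\delta$ of its minimum. Then $J'$ contains the minimizers of $\phi$ on $J$, and $\phi$ oscillates by at most $4\delta$ on $J'$. If $J$ is parametrized by $[0,1]$, the endpoints of $J'$ depend continuously on $\hat\phi$, because they bound a sublevel set of a convex function at a level strictly above its minimum.

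\emph{Step 3: the innermost layer.} By Step 1, this layer can determine $\sigma^p$ within $\xi_n$ on $U$, and hence $\phi$ within $c\,\xi_n^{1/p}$. Step 2 gives an interval $[a',b']$ containing $u^*$.

Put $\beta=c^{-p}$. The same layer gives an estimate $\hat W$ of the continuous nonincreasing function $W(u)=\Eb\min(1,(X-u)_+/\tau)$, with error at most $\beta/8$. Let $\vartheta:\Rb\to[0,1]$ be continuous, equal to $0$ below $3\beta/8$ and to $1$ above $5\beta/8$. Define
\[
b=-R-1+\int_U\vartheta(\hat W(u))\,du .
\]
The integrand is $1$ where $W\ge3\beta/4$ and $0$ where $W\le\beta/4$. Therefore $\beta/4\le W(b)\le3\beta/4$. The first inequality implies
\begin{equation}\label{scale}
\sigma(u)\ge(\beta/4)^{1/p}(b-u)\qquad\text{for }u\le b .
\end{equation}
The second gives $P(X\ge b+\tau)<c^{-p}$. By Minkowski's inequality, $\phi$ is then strictly increasing beyond $b+\tau$, so $u^*\le b+\tau$.

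Put $J_1=[\min(a',b),\min(b',b)]$. This interval contains $\min(u^*,b)$, so $\min_{J_1}\phi\le\HM_{p,c}+c\tau$. The oscillation of $\phi$ on $J_1$ is at most $\varepsilon_1=4c\,\xi_n^{1/p}$.

\emph{Step 4: the further layers.} Let $\phi$ oscillate by at most $\varepsilon$ on an interval $J\subset J_1$. We show that $O(n\log n)$ expectations determine $\phi$ on $J$ within $C(\varepsilon\xi_n+\tau)$.

Cover $[\tau,1-\tau]$ by $O(\log n)$ fixed intervals whose tenfold dilations about their centers lie in $[0,1]$. Let $[v-\ell,v+\ell]$ be the image of one of them in $J$, and assume first that $\ell>0$. Choose a continuous $\zeta$ with $\one_{[-2,2]}\le\zeta\le\one_{[-3,3]}$. For $|s|\le1$, put
\[
G(s,y)=\zeta(y)q_n(y-s)+(1-\zeta(y))\one_{\{y>0\}}\sum_{i<n}\binom pi(-s)^iy^{p-i}.
\]
Then $|(y-s)_+^p-G(s,y)|\le\xi_n\zeta(y)+C2^{-n}$. For $u=v+s\ell$, the estimate $Z(u)=\ell^p\,\Eb G(s,(X-v)/\ell)$ is a combination of $O(n)$ expectations that do not depend on $s$, and
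\begin{equation}\label{local}
|Z(u)-\sigma(u)^p|\le\xi_n\ell^pP(|X-v|\le3\ell)+C\ell^p2^{-n}.
\end{equation}
The integrands extend continuously to $\ell=0$. The one with $i=0$ tends to $(x-v)_+^p$, and the others tend to zero, uniformly on bounded sets. The estimate is exact in that case.

To bound the probability in \eqref{local}, take the equally spaced points $u_0=v-4\ell$, $u_1=v+3\ell$, $u_2=v+10\ell$ of $J$, and put $Y=(X-u_0)\one_{\{X>u_1\}}$. Since $2(X-u_1)_+\le Y+(X-u_2)_+$, we have
\[
\sigma(u_0)-\|Y\|_p\le\sigma(u_0)-2\sigma(u_1)+\sigma(u_2)\le2\varepsilon .
\]
Consequently,
\[
\ell^pP(|X-v|\le3\ell)\le\sigma(u_0)^p-\|Y\|_p^p\le2p\,\varepsilon\,\sigma(u_0)^{p-1}.
\]
By \eqref{scale}, $\ell\le C\sigma(u)$, and so $\sigma(u_0)\le\sigma(u)+5\ell\le C\sigma(u)$. Thus \eqref{local} gives
\[
\big|Z(u)_+^{1/p}-\sigma(u)\big|\le\frac{|Z(u)-\sigma(u)^p|}{\sigma(u)^{p-1}}\le C(\varepsilon\xi_n+2^{-n}).
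\]
Use this estimate at the images of $\tau,2\tau,\dots,1-\tau$, assigning each point to a fixed covering interval. Interpolate linearly and extend by constants at the two ends. Since $\phi$ is Lipschitz, the resulting $\hat\phi$ has the stated accuracy. It depends continuously on the expectations and on the endpoints of $J$, which the layer passes on.

Steps 4 and 2 give nested intervals with the same minimum of $\phi$ and with oscillation bounds $\varepsilon_{j+1}=C(\varepsilon_j\xi_n+\tau)$. After $k$ inner layers, $f_1$ returns the minimum of the last estimate $\hat\phi$. The error is at most $C\xi_n^{k-1+1/p}$ and the width is $O(n\log n)$. This is the claimed bound.
\end{proof}

The lower bound needs a one-sided version of Lemma \ref{l:hide}, in which almost no mass is added to the right of the chosen cell. The determinant argument in its proof is the elliptical potential lemma of online learning; see \cite{APS}. For an interval $I\subset[0,1]$, let $\Bc(I)$ be the set of nonnegative functions supported in $I$ with $\|h\|_2\le1$.

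\begin{lemma}\label{l:oneside}
Let $\tau\in(0,1)$ and $N=\lceil w\log_2(1+\tau^{-2})\rceil$. For $f\in\Lc_2(I;\Rb^w)$, there are a subinterval $I'=[a',a'+|I|/N]$ and a continuous affine operator $\Gamma:\Lc_2(I')\to\Lc_2(I)$ mapping $\Bc(I')$ into $\Bc(I)$, such that $\int f\,\Gamma h$ is constant and, for $h\in\Bc(I')$,
\[
\Gamma h=\tfrac14h+r_h,\qquad r_h\ge0,\qquad\int_{a'}^1r_h\le\tau .
\]
\end{lemma}
\begin{proof}
We may replace the coordinates of $f$ by an orthonormal basis of their span. Divide $I$ into equal cells $E_1,\dots,E_N$, numbered from left to right. On $I$, put $\omega_i=\tau^2+\one_{E_1\cup\dots\cup E_i}$ and $M_i=\int ff^\top\omega_i$. Then $\det M_N/\det M_0\le(1+\tau^{-2})^w\le2^N$. Hence, for some $i$,
\[
1+\int_{E_i}f^\top M_{i-1}^{-1}f\le\frac{\det M_i}{\det M_{i-1}}\le2 .
\]
Apply Lemma \ref{l:comp} on $I'=E_i$ with $\omega=\omega_{i-1}$, and put $r_h=\frac14\omega(V-Th)$. Then $0\le r_h\le\frac12\omega V$. Since $\omega\le2$, we have $\|\Gamma h\|_2\le\frac14+\frac{\sqrt2}2<1$. To the right of $a'$, the weight equals $\tau^2$, so the $\Lc_2$ norm of $r_h$ there is at most $\tau/2$.
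\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:hm}]
Take $\tau=w^{-kp(p+1)}$, so that $N$ in Lemma \ref{l:oneside} is of order $w\log w$. Put $\ell_1=1/(2N)$, $\ell=N^{-k}/2$, and
\[
B=\frac{(1-c^{-p})\,4^{-k}\,\ell^{p+1/2}}{2(p+1)\,4^{p+1}},\qquad
d=\frac{B}{p(3\ell_1)^{p-1}},\qquad\theta=\frac d\ell\in(0,1).
\]
The number $d$ is of order $N^{-s_k-3/2}$. For large $w$, we have $c(k\tau)^{1/p}\le d/8$.

Fix $\varrho$. Apply Lemma \ref{l:oneside} on $[0,\frac12]$ to $f_{k+1}-f_{k+1}(0)$, obtaining $I_1$ and $\Gamma_1$. Put $t=\max I_1+\ell_1$. For $\tilde h\in\Bc([0,\frac12])$, let $P[\tilde h]$ consist of the density $(1-c^{-p})\tilde h$, an atom of mass $c^{-p}(1-\theta)^p$ at $t$, and the remaining mass at $0$.

The layer $\eta_{k+1}$ is constant on the distributions $P[\Gamma_1h]$. We eliminate the other inner layers as in Theorem \ref{t:lower}. This yields an interval $I_k=[a,a+\ell]\subset I_1$ and an affine map $\Gamma$ such that all inner layers are constant on
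\[
P_h=P[\Gamma h],\qquad h\in\Bc(I_k).
\]
Moreover, $\Gamma h-4^{-k}h$ is nonnegative and has mass at most $k\tau$ to the right of $a$.

Put $\Lambda(u)=u+(1-\theta)(t-u)$. This function increases by $d$ across $I_k$. Because of the atom at $t$, we have $\phi\ge\Lambda$ everywhere, under every $P_h$. To the right of $a+\ell$, the only mass other than this atom is at most $k\tau$. Thus
\begin{equation}\label{right}
\phi(a+\ell)\le\Lambda(a)+d+d/8\qquad\text{under every }P_h .
\end{equation}
For $h=0$, the same argument gives $\phi(a)\le\Lambda(a)+d/8$.

Let $h_1=\ell^{-1/2}\one_{I_k}$, and consider the midpoint $h=h_1/2$ at the point $\bar u=a+3\ell/4$. With $F=(1-\theta)(t-\bar u)\in[0,2\ell_1]$, integration over $[\bar u,a+\ell]$ gives $c^p\sigma(\bar u)^p\ge F^p+B$. Since $B\le\ell_1^p$, we have $(F^p+B)^{1/p}\le3\ell_1$, and concavity of the $p$-th root gives $(F^p+B)^{1/p}\ge F+d$. Hence
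\[
\phi(\bar u)\ge\Lambda(\bar u)+d=\Lambda(a)+\tfrac74d .
\]
By \eqref{right} and convexity, the minimizer of $\phi$ lies to the right of $\bar u$. The risk at the midpoint is therefore at least $\Lambda(\bar u)=\Lambda(a)+\frac34d$.

The average of the risks at $h=0$ and $h=h_1$ is at most $\Lambda(a)+\frac58d$. The defect is at least $d/8$, and \eqref{defect} completes the proof.
\end{proof}

\section{Application}\label{s:app}

Let $n$ now denote the sample size, and let $Q_n$ be an estimator of $P$ with values in $\Pc$. Examples are the empirical measure $P_n$ and, after rescaling the interval, the smoothed measures $P_n*\mu_n$ of \cite{CDLS} with probability measures $\mu_n$ supported in a fixed bounded set.

Call a sequence of composite functionals $\varrho_n$ \emph{root-$n$ accurate} for $\rho$ if $\sqrt n\sup_\Pc|\varrho_n-\rho|\to0$. In that case, $\sqrt n(\varrho_n(Q_n)-\rho(P))$ and $\sqrt n(\rho(Q_n)-\rho(P))$ have the same limit laws. Every central limit theorem for the optimal value then transfers to a nested expectation without minimization. The next statement follows directly from \eqref{main} and Corollary \ref{c:smooth}.

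\begin{corollary}
Consider root-$n$ accurate sequences of depths $k_n$ and widths at most $w_n$.
\begin{enumerate}
\item[(i)] For $\AVaR_\alpha$ with $0<\alpha<1$ and $k_n\equiv k$, such a sequence exists if and only if $w_n/n^{1/(3k)}\to\infty$. For a sufficiently large constant width, depth of order $\log n$ is necessary and sufficient.
\item[(ii)] Let $\nu$ have a nonzero absolutely continuous part, and let $g'(0)<\infty$. For $\rho_\nu$ and $k_n\equiv k\ge2$, such a sequence exists if and only if $w_n/n^{1/4}\to\infty$. For arbitrary depths, $k_nw_n/n^{1/4}\to\infty$ is necessary.
\end{enumerate}
\end{corollary}

Thus a logarithmic total number of expectations can replace the minimization in the Average Value at Risk. The Gini measure needs polynomially many, however they are arranged in layers.

\section{Conclusions}\label{s:concl}

The minimization in the Average Value at Risk and in the higher-order measures cannot be absorbed into finitely many nested expectations. Each layer of width $w$ improves the attainable accuracy by a factor of order $w^{3/2}$ for the former. For the latter, the exponent gained per layer is asymptotically $p+\frac12$. For spectral measures, the benefit of depth is governed by polygonal approximation of the distortion, and for smooth spectra the rate stops improving at two layers.

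Two questions remain open. The exponents in Theorem \ref{t:hm} differ by $\frac12-\frac1{2p}$, and we have not determined the exact value. Also, our upper bounds do not control the Lipschitz constants of the layers. They apply when the same estimator of $P$ is used in every layer, and they do not cover the mixed estimators of \cite{CDLS}.

\begin{thebibliography}{99}
\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24, 2011.
\bibitem{CDLS} H. Chen, D. Dentcheva, Y. Lin, and G. J. Stock. Central limit theorems for vector-valued composite functionals with smoothing and applications. arXiv:2412.19367, 2024.
\bibitem{DLP} D. Dentcheva, Y. Lin, and S. Penev. Stability and sample-based approximations of composite stochastic optimization problems. arXiv:2201.01338, 2022.
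\bibitem{DPR} D. Dentcheva, S. Penev, and A. Ruszczy\'nski. Statistical estimation of composite risk functionals and risk optimization problems. \emph{Ann. Inst. Statist. Math.} 69, 2017.
\bibitem{FZ} T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. \emph{Ann. Statist.} 44, 2016.
\bibitem{FK} R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika} 108, 2021.
\bibitem{GG} A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR} 277, 1984.
\bibitem{Glu} E. D. Gluskin. On a problem concerning diameters. \emph{Dokl. Akad. Nauk SSSR} 219, 1974.
\bibitem{IPS} D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. \emph{Math. Oper. Res.} 40, 2015.
\bibitem{KM} R. M. Karp and W. L. Miranker. Parallel minimax search for a maximum. \emph{J. Combin. Theory} 4, 1968.
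\bibitem{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR-Izv.} 11, 1977.
\bibitem{KNU} D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.
\bibitem{Kro} P. A. Krokhmal. Higher moment coherent risk measures. \emph{Quant. Finance} 7, 2007.
\bibitem{Kus} S. Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.} 3, 2001.
\bibitem{Mai} V. E. Maiorov. Discretization of the problem of diameters. \emph{Uspekhi Mat. Nauk} 30, 1975.
\bibitem{Mak} Y. Makovoz. On trigonometric $n$-widths and their generalization. \emph{J. Approx. Theory} 41, 1984.
\bibitem{MSV} N. Megow, C. Stein, and J. Verschae. Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559, 2026.
\bibitem{MNSW} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.} 57, 1998.
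\bibitem{MP} J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.} 12, 1980.
\bibitem{Nov} E. Novak. The adaption problem for nonsymmetric convex sets. \emph{J. Approx. Theory} 82, 1995.
\bibitem{Pic} A. Pichler. Spectral risk measures, with adaptions for stochastic optimization. arXiv:1209.3570, 2012.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 2002.
\bibitem{Rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48, 1992.
\bibitem{SDR} A. Shapiro, D. Dentcheva, and A. Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, second edition, 2014.
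\end{thebibliography}

\end{document}
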